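# Exact Certificates for Causal Transport under Nonlinear Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A map that transports a causal model to a new population needs a bound on its error there. Felekis, Giampouras, Zennaro and Damoulas gave such bounds, or *certificates*, for linear perturbations of a linear source, leaving a gap to the true worst case. We replace the bound by an identity and drop the linearity of the target. The shifted mechanisms may change arbitrarily, subject to convex constraints on second moments. We show that the worst-case Wasserstein error of any transport kernel then equals the value of a concave program. This holds for any single intervention, and jointly over a family of interventions when the source noise is Gaussian or has a density. For Gaussian or empirical laws, the program is semidefinite and of polynomial size. The earlier certificates are recovered as upper bounds on its value, and they can exceed it by an unbounded factor. The program also identifies the unique minimax family of transported laws. Finally, for the original ambiguity set around a Markovian Gaussian source, we solve the environment adversary exactly. Under standard complexity assumptions, the remaining linear mechanism adversary admits no constant-factor approximation.

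## 1. Introduction

An agricultural station measures how a fertiliser affects yield, and its findings are to guide farms on different soil. An agronomist can say which mechanisms may differ on those farms, and roughly by how much. She is less likely to know that the differences are linear, or the same on every plot. She needs an interval that covers every farm consistent with what she knows and is no wider than that knowledge requires.

Classical transportability decides whether a target query is identified (Pearl and Bareinboim, 2011), and partial transportability bounds it when it is not (Jalaldoust et al., 2024). Felekis et al. (2026) work instead with whole models. Building on causal abstraction (Rubenstein et al., 2017) and its robust version (Felekis et al., 2025), they transport all source interventional laws by one map. Their main theorems bound the worst-case error of this map by transport, mechanism and environment terms, which gives an interval for every Lipschitz query. These theorems need a linear target, treat each intervention separately, and give no matching lower bound. The authors list linearity as a limitation and the distance to the true worst case as future work.

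Computing the worst case looks difficult, because the squared Wasserstein distance is convex in the target law and we must *maximise* it. The usual duality of distributionally robust optimisation concerns expectations, which are linear in the law (Delage and Ye, 2010; Kuhn et al., 2019). Related work describes the image of a Wasserstein ball under a map (Aolaritei et al., 2022), or gives upper bounds on propagated error (Cheridito and Eckstein, 2023; Figueiredo et al., 2025; Javidian, 2026).

We split a shift into its conditional mean given the source noise and a residual. The residual adds at most its variance to the squared error. If it is concentrated on a rare event, it adds essentially all of that variance. Treating the residual covariance as a free variable therefore loses nothing, and it makes the problem concave.

Several ingredients have precedents. The concavity reflects the semiconcavity of the squared Wasserstein distance (Ambrosio et al., 2008, Section 7.3). The closest result we know is that of Gallouët et al. (2024), who give convex formulations for minimising a weighted difference of two squared Wasserstein distances. Worst cases that send vanishing mass to infinity are familiar in robust optimisation (Kuhn et al., 2019). Exactness under many quadratic constraints parallels the lossless S-procedure of Megretski and Treil (1993). Our contributions are the following.

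- **An exact model-level certificate** (Sections 3 and 4). We compute the worst-case error over nonlinear, non-Gaussian targets. The graph and the transport kernel are arbitrary, and one adversary must serve all interventions.
- **Sharp query intervals** (Section 4). The resulting half-width for Lipschitz queries cannot be reduced, and linear queries get their exact range. The earlier Gaussian and empirical certificates follow as upper bounds.
- **Optimal transport maps** (Section 5). One semidefinite program gives the minimax family of laws. Fitting this family solves the robust problem within a factor of two, over any class of maps.
- **The linear ambiguity set** (Section 6). For each mechanism perturbation, we reduce the worst Gaussian environment to a concave program. We show that the outer maximisation is inapproximable in all four geometries of the earlier work.

## 2. Background

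We write $|\cdot|$ for the Euclidean norm and $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms.

### 2.1 The source model and its interventions

The source is the structural causal model (SCM) $X=WX+U$ on $\mathbb R^d$. The matrix $W$ is strictly lower triangular and supported on a DAG with parent sets $\operatorname{PA}(j)$. The noise $U$ has finite second moments, and its coordinates may be dependent. A set $\mathcal K\subseteq[d]$ of *shifted nodes* is given.

Let $\mathcal I$ be a finite set of hard interventions. An intervention $\iota$ fixes the nodes in $J_\iota$. Let $R_\iota$ be the coordinate projection that zeroes $J_\iota$, and let $U^\iota$ be $U$ with those coordinates replaced by their assigned values. The source solution is
$$X^{s,\iota}=A_\iota U^\iota,\qquad A_\iota=(I-R_\iota W)^{-1}.$$
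A *query family* $\mathcal Q$ is a finite set of pairs $q=(\iota,O)$ with $O\subseteq[d]\setminus J_\iota$. The matrix $S_O$ selects the coordinates in $O$, and $\operatorname{avg}_q$ denotes the average over $\mathcal Q$.

We fix an orthonormal basis $Z=(Z_1,\dots,Z_n)$ of $\operatorname{span}\{1,U_1,\dots,U_d\}$ in $L^2$, with $Z_1=1$. Thus $\mathbb EZZ^\top=I$, and each $U^\iota$ is linear in $Z$.

### 2.2 Transport error

Given a Markov kernel $K$ on $\mathbb R^d$, let $P_q$ be the $O$-marginal of the law obtained by applying $K$ to $X^{s,\iota}$. We assume that $s_q=\int|y|^2\,dP_q$ is finite. If a target has output $X_q$ for the pair $q$, the *transport error* is $\operatorname{avg}_q\mathcal W_2^2(P_q,X_q)$. Here a random vector stands for its law.

Let $\operatorname{MC}(P,V)$ be the supremum of $\mathbb E\langle Y,V\rangle$ over couplings of $Y\sim P$ with $V$. Then
$$\mathcal W_2^2(P_q,V)=s_q+\|V\|^2-2\operatorname{MC}(P_q,V).\tag{1}$$

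### 2.3 The existing certificates

In Felekis et al. (2026), a target has matrix $W+\Delta W$, with $\Delta W$ in a compact set $\mathcal A_W$ supported on edges into $\mathcal K$. They consider four geometries: a Frobenius ball, row-wise $\ell_1$ budgets, column-wise $\ell_1$ budgets, and a box $|\Delta W_{jk}-\delta_{jk}|\le b_{jk}$. The noise shifts in one of two ways.

- In the *Gaussian* case, the target noise is Gaussian and within $\mathcal W_2$-distance $\varepsilon$ of the Gaussian source noise. Only its mean on $\mathcal K$ and its covariance on $\mathcal K\times\mathcal K$ may change.
- In the *empirical* case, $U$ is uniform on a sample. The sample points move in the coordinates $\mathcal K$, by at most $\varepsilon$ in root mean square.

Let $A'_\iota=(I-R_\iota(W+\Delta W))^{-1}$, and let $\alpha_\iota$ bound $\|A'_\iota-A_\iota\|_2$ over $\mathcal A_W$. For the box, their explicit choice is
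$$\alpha_\iota=\|A_\iota\|_2\sum_{r=1}^{d-1}\|M_\iota\|_F^{\,r},\qquad M_\iota=\operatorname{abs}(A_\iota)R_\iota(\operatorname{abs}(\delta)+b),\tag{2}$$
where $\operatorname{abs}$ acts entrywise. Put $\nu_q=\|U^\iota\|$ in the empirical case, and $\nu_q^2=|\mathbb EU^\iota|^2+|O|\,\|\operatorname{Cov}U^\iota\|_2$ in the Gaussian case. For a linear map $T$, define
$$\bar\delta_q=\|S_O(T-I)A_\iota U^\iota\|+\alpha_\iota\nu_q+\varepsilon\,(\|S_OA_\iota\|_2+\alpha_\iota).$$
Their empirical certificate, normalised by sample size, equals $\bar\delta_q$. Their Gaussian certificate is at least $\bar\delta_q$, since $(a+b+c)^2\le4a^2+4b^2+2c^2$. Their model-level bound is the average of the squared certificates. It therefore suffices to compare with $\bar\delta_q$.

## 3. Modelling Nonlinear Shifts

### 3.1 Targets and shift vectors

**Definition 1 (Target).** A *target* is an SCM with an exogenous variable $\zeta$ that determines the source noise $U$ and a vector $\Theta$ supported on $\mathcal K$. Nodes outside $\mathcal K$ keep their source equations. For $j\in\mathcal K$,
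$$X_j=\sum_kW_{jk}X_k+U_j+\Theta_j+g_j(X_{\operatorname{PA}(j)},\zeta),$$
where $g_j$ is any measurable function.

The targets of Section 2.3 have $g_j(x,\zeta)=\sum_k\Delta W_{jk}x_k$. In the empirical case, $\zeta$ is the sample index. In the Gaussian case, $\Theta$ comes from an optimal coupling. If $U_{\mathcal K}$ is correlated with the other noise, that coupling may move further coordinates. We then count those nodes as shifted, with $g_j=0$.

Let $X^\iota$ be the target solution under $\iota$. Set $D^\iota_j=g_j(X^\iota_{\operatorname{PA}(j)},\zeta)$ for $j\in\mathcal K\setminus J_\iota$, and $D^\iota_j=0$ otherwise. Then
$$X^\iota=X^{s,\iota}+A_\iota(R_\iota\Theta+D^\iota).\tag{3}$$
The *shift vector* $\Xi\in\mathbb R^m$ collects the free coordinates of $\Theta$ and of all the $D^\iota$, so $m\le|\mathcal K|(1+|\mathcal I|)$. By (3), there are known matrices $F_q,G_q$ with
$$X_q=S_OX^\iota=F_qZ+G_q\Xi.\tag{4}$$

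### 3.2 Moment budgets

The moments of a square-integrable shift vector are $H=\mathbb E\,\Xi Z^\top$ and $N=\mathbb E\,\Xi\Xi^\top$. They satisfy $N\succeq HH^\top$. The squared norm of any linear function of $(Z,\Xi)$ is affine in $(H,N)$, and we use norm notation for these functions of the moments. In particular,
$$\|X_q\|^2=t_q(H,N):=\|F_q\|_F^2+2\langle F_q,G_qH\rangle+\operatorname{Tr}(G_qNG_q^\top).$$

**Definition 2 (Budget set).** A *budget set* is a nonempty compact convex set $\mathcal C$ of pairs $(H,N)$ with $N\succeq HH^\top$. The class $\mathcal A(\mathcal C)$ consists of all targets with moments in $\mathcal C$. The *worst-case transport error* is
$$\mathcal E(K)=\sup_{\mathcal A(\mathcal C)}\ \operatorname{avg}_q\mathcal W_2^2(P_q,X_q).$$

The basic example is the mean-square version of the box:
$$\|\Theta\|\le\varepsilon,\qquad \Big\|D_j^\iota-\sum_k\delta_{jk}X_k^\iota\Big\|\le\sum_kb_{jk}\|X_k^\iota\|\quad(\iota\in\mathcal I,\ j\in\mathcal K\setminus J_\iota).\tag{5}$$
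Every linear target in the box satisfies (5). The set is bounded, by induction along the topological order. After squaring, the second constraint reads $u_0\le\sum_{k,l}b_{jk}b_{jl}\sqrt{u_ku_l}$, with each $u_k$ affine in $(H,N)$. Since
$$\sqrt{u_ku_l}=\max\Big\{w:\begin{pmatrix}u_k&w\\w&u_l\end{pmatrix}\succeq0\Big\},$$
the set is convex and has a semidefinite description of polynomial size.

Further knowledge can be added. Each of the other three geometries lies in a box. A Frobenius ball of radius $\eta$ also gives $\|D^\iota\|\le\eta\|X^\iota\|$, and a row budget $\rho_j$ gives $\|D_j^\iota\|\le\rho_j\|X^\iota_{\operatorname{PA}(j)}\|$. Observed first and second moments of the target are linear equations in $(H,N)$.

One SCM must serve every intervention, so equal inputs to $g_j$ must give equal outputs.

**Definition 3 (Coherence).** A budget set is *coherent* if the following holds for all $\iota,\iota'\in\mathcal I$ and $j\in\mathcal K\setminus(J_\iota\cup J_{\iota'})$. If $\|X^\iota_{\operatorname{PA}(j)}-X^{\iota'}_{\operatorname{PA}(j)}\|$ vanishes throughout $\mathcal C$, then so does $\|D_j^\iota-D_j^{\iota'}\|$.

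Coherence can always be arranged when $\mathcal A(\mathcal C)$ is nonempty. If a triple $(j,\iota,\iota')$ violates it, we add the linear equation $\|D^\iota_j-D_j^{\iota'}\|^2=0$, which removes no target. This happens at most $|\mathcal K||\mathcal I|^2$ times, and each test maximises an affine function over $\mathcal C$.

## 4. Exact Robustness and Query-Level Transport

### 4.1 The model-level certificate

The following assumption rules out accidental ties between interventions. Its second alternative holds for every Gaussian law and every law with a density.

**Assumption 1.** The budget set is coherent. Moreover, either $|\mathcal I|=1$, or each affine function of $U$ is almost surely zero or almost surely nonzero.

**Theorem 1 (Exact certificate).** *For a budget set $\mathcal C$ and a kernel $K$, define*
$$\mathsf V(K)=\max_{h,N}\ \operatorname{avg}_q\Big\{\mathcal W_2^2(P_q,F_qZ+G_qh)+\operatorname{Tr}\big[G_q(N-\mathbb Ehh^\top)G_q^\top\big]\Big\},\tag{6}$$
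*where $h$ ranges over square-integrable $\mathbb R^m$-valued functions of $Z$, subject to*
$$N\succeq\mathbb Ehh^\top,\qquad(\mathbb EhZ^\top,N)\in\mathcal C.$$

1. *The feasible set is convex, the objective is concave, and the maximum is attained.*
2. *$\mathcal E(K)\le\mathsf V(K)$.*
3. *Under Assumption 1, $\mathcal E(K)=\mathsf V(K)$, and the moments of targets in $\mathcal A(\mathcal C)$ are dense in $\mathcal C$.*

The full proof is in Appendix A. In outline, the trace term cancels the convex quadratic part of (1), which gives concavity. The upper bound takes $h=\mathbb E[\Xi\mid Z]$. The lower bound adds to $h$ a heavy-tailed residual with covariance $N-\mathbb Ehh^\top$, and builds one SCM that realises the result under every intervention. The proof applies to any family of laws $(P_q)$, whether or not it comes from a kernel.

**Remark (Nonlinear sources).** Parts 1 and 2 use only the representation (4). Suppose that the source equations are $X_j=f_j(X_{\operatorname{PA}(j)})+U_j$, with $|f_j(x)-f_j(x')|\le\sum_k\ell_{jk}|x_k-x_k'|$. Include the source solutions in the span of $Z$, and append the displacements $X^\iota-X^{s,\iota}$ to $\Xi$. Every target then satisfies the convex budgets
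$$\|X_j^\iota-X_j^{s,\iota}-\Theta_j-D_j^\iota\|\le\sum_k\ell_{jk}\|X_k^\iota-X_k^{s,\iota}\|\qquad(j\notin J_\iota).$$
With these added to (5), the program remains a valid certificate. We do not claim equality for such sources.

### 4.2 Gaussian and empirical forms

Write $F_q+G_qH=[\,a_q(H)\mid B_q(H)\,]$, where $a_q(H)$ is the first column. When $P_q=\mathcal N(m_q,\Sigma_q)$, define the convex function
$$c_q(H)=\langle m_q,a_q(H)\rangle+\big\|\Sigma_q^{1/2}B_q(H)\big\|_*.$$

**Theorem 2 (Semidefinite certificates).**

1. *If $U$ and all the $P_q$ are Gaussian, then*
$$\mathsf V(K)=\max_{(H,N)\in\mathcal C}\ \operatorname{avg}_q\{s_q+t_q(H,N)-2c_q(H)\}.\tag{7}$$
2. *Suppose that $Z$ has finitely many atoms $z_a$, with masses $p_a$, and that $P_q$ has finitely many atoms $y_{qb}$, with masses $w_{qb}$. Then $\mathsf V(K)$ is the maximum of*
$$\operatorname{avg}_q\Big\{s_q+t_q(H,N)-2\sum_ap_a\phi_{qa}-2\sum_bw_{qb}\psi_{qb}\Big\}$$
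*over $h_a\in\mathbb R^m$, real $\phi_{qa},\psi_{qb}$, and $(H,N)\in\mathcal C$, subject to*
$$H=\sum_ap_ah_az_a^\top,\qquad N\succeq\sum_ap_ah_ah_a^\top,\qquad\phi_{qa}+\psi_{qb}\ge\langle y_{qb},F_qz_a+G_qh_a\rangle.$$

*If $\mathcal C$ has a semidefinite description, both are semidefinite programs of size polynomial in the input.*

The proof is in Appendix B.

### 4.3 Specialisation to queries

Let $\delta_q^\star$ be the square root of (6) for the family $\{q\}$, with the same budget set.

**Corollary 3 (Sharp query intervals).** *Suppose that Assumption 1 holds.*

1. *If $\Phi$ is $L$-Lipschitz for $\mathcal W_2$, every target in $\mathcal A(\mathcal C)$ satisfies $|\Phi(X_q)-\Phi(P_q)|\le L\delta_q^\star$. No smaller number than $\delta_q^\star$ has this property for all such $\Phi$.*
2. *The closure of the set of attainable values of $\mathbb E\langle c,X_q\rangle$ is the interval $\{\langle c,a_q(H)\rangle:(H,N)\in\mathcal C\}$.*

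*Proof.* By Theorem 1, $\delta_q^\star=\sup\mathcal W_2(P_q,X_q)$. This gives the bound, and $\Phi=L\,\mathcal W_2(P_q,\cdot)$ shows that it is optimal. For the second part, $\mathbb EX_q=a_q(H)$, and the attainable moments are dense in $\mathcal C$. ∎

### 4.4 Comparison with the existing certificates

The earlier bounds follow from two moment constraints:
$$\|\Theta\|\le\varepsilon,\qquad\|S_OA_\iota D^\iota\|\le\alpha_\iota(\nu_q+\varepsilon)\quad(q\in\mathcal Q).\tag{8}$$

**Proposition 4 (Recovery of the earlier certificates).**

1. *For any $\mathcal A_W$, every target of Section 2.3 satisfies (8). Thus (8) can be added to a budget set without losing any of those targets.*
2. *If (8) holds on $\mathcal C$, then $\|X_q-S_OTX^{s,\iota}\|\le\bar\delta_q$ throughout $\mathcal C$. Moreover, $\delta_q^\star\le\bar\delta_q$ and $\mathsf V(T)\le\operatorname{avg}_q\bar\delta_q^{\,2}$.*
3. *With $\alpha_\iota$ given by (2), the budgets (5) already imply (8) in the empirical case. They also imply it in the Gaussian case when $O=[d]\setminus J_\iota$.*

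*Proof.* (1) For a linear target, $A_\iota D^\iota=(A'_\iota-A_\iota)(U^\iota+R_\iota\Theta)$. The matrix $S_O(A_\iota'-A_\iota)$ has spectral norm at most $\alpha_\iota$ and Frobenius norm at most $\sqrt{|O|}\,\alpha_\iota$. Applied to $U^\iota$, it gives a vector of norm at most $\alpha_\iota\nu_q$. Applied to $R_\iota\Theta$, it gives one of norm at most $\alpha_\iota\varepsilon$.

(2) The first inequality follows from (3) and the triangle inequality. By (1), the $q$-th summand of (6) equals $s_q+t_q-2\operatorname{MC}(P_q,F_qZ+G_qh)$. Use the coupling $Y=S_OTX^{s,\iota}$, which is linear in $Z$. It bounds the summand by $\|X_q-Y\|^2$, evaluated at the moments $(\mathbb EhZ^\top,N)$.

(3) Put $w_k=\|(A_\iota D^\iota)_k\|$ and $x_k=\|(A_\iota(U^\iota+R_\iota\Theta))_k\|$. By (3) and (5), $w\le M_\iota(x+w)$ coordinatewise. Since $M_\iota$ is nonnegative and nilpotent, $w\le\sum_{r=1}^{d-1}M_\iota^rx$. Hence $\|A_\iota D^\iota\|=|w|\le\alpha_\iota(\|U^\iota\|+\varepsilon)$. In both stated cases, $\|U^\iota\|\le\nu_q$. ∎

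The improvement is unbounded at both the model level and the query level.

**Example (Model level).** Take $d$ shifted root nodes with no edges, $T=I$, and one observational query for each coordinate. Then $\mathcal E(I)=\varepsilon^2/d$, attained by a constant $\Theta$. By contrast, $\operatorname{avg}_q\bar\delta_q^{\,2}=\varepsilon^2$.

**Example (Query level).** The ATE benchmark of Felekis et al. (2026) has $Y=X+U_Y$ with $\mathbb EU_Y=0.3$. The coefficient shifts within $\eta$ of an offset $\delta$. Under $\operatorname{do}(X=1)$, the budgets (5) read $\|D-\delta\|\le\eta$ and $\|\Theta\|\le\varepsilon$. For the map $y\mapsto y+\delta x$, the triangle inequality gives $\delta_q^\star\le\eta+\varepsilon$, and constant shifts attain this value. However, $\bar\delta_q\ge|\delta|+\eta+\varepsilon$ for *every* linear map.

At their setting $\delta=0.5$ and $\eta=\varepsilon=0.2$, our interval for the mean is $[1.4,2.2]$, of width $0.8$. For their learned map, they report width $8.70$ for the general certificate and $3.20$ for its directional refinement.

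### 4.5 Targets with local mechanisms

Definition 1 lets a shifted mechanism depend on all the source noise, as the earlier empirical adversary does. This freedom can often be removed without losing exactness.

Call a target *local* if $\Theta$ and the $g_j$ depend on $\zeta$ only through $U_{\mathcal K}$ and a variable $\zeta_0$ independent of $U$. A local target adds confounding only among shifted nodes, and none when $|\mathcal K|=1$. Call the shifted nodes *nested* if $\operatorname{PA}(i)\subseteq\operatorname{PA}(j)$ whenever $i,j\in\mathcal K$ and $i$ is an ancestor of $j$. This is a form of the partial nestedness of Ho and Chu (1972), whose reduction we use. It holds in all four benchmarks of Felekis et al. (2026).

**Theorem 5 (Local targets).** *Let $\mathcal I=\{\iota\}$, let the shifted nodes be nested, and suppose that $\mathcal A(\mathcal C)$ contains a local target. The worst-case error over local targets equals (6), with two restrictions on $h$:*

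1. *its $\Theta$-coordinates are functions of $U_{\mathcal K}$;*
2. *its $D_j^\iota$-coordinate is a function of $(U_{\mathcal K},X^{s,\iota}_{\operatorname{PA}(j)})$.*

*In the Gaussian case, this value is (7) with linear constraints on the rows of $H$.*

The proof is in Appendix B.

## 5. Optimal Transport Maps

We now minimise over the kernel. Put $\Gamma=\operatorname{avg}_qG_q^\top G_q$, and let $(H^\star,N^\star)$ solve the concave program
$$v^\star=\max_{(H,N)\in\mathcal C}\operatorname{Tr}\big[\Gamma(N-HH^\top)\big].\tag{9}$$
By a Schur complement, this is a semidefinite program whenever $\mathcal C$ has a semidefinite description. It has the form of the relaxed Chebyshev centre of Eldar et al. (2008). Here it gives the exact centre. Let $P_q^\star$ be the law of $(F_q+G_qH^\star)Z$, and set
$$\mathsf d(K)^2=\operatorname{avg}_q\mathcal W_2^2(P_q,P_q^\star).$$

**Theorem 6 (Central family).** *Under Assumption 1, every kernel satisfies*
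$$v^\star+\mathsf d(K)^2\ \le\ \mathcal E(K)\ \le\ \big(\sqrt{v^\star}+\mathsf d(K)\big)^2.\tag{10}$$
*Consequently:*

1. *$(P_q^\star)$ is the unique family of laws that minimises the worst-case error, and the minimum is $v^\star$.*
2. *If $\widehat K$ minimises $\mathsf d$ over any class $\mathfrak K$ of kernels, then $\mathcal E(\widehat K)\le2\inf_{K\in\mathfrak K}\mathcal E(K)$.*
3. *For one intervention and the budgets (5), an affine map is optimal among all Markov kernels.*

*Proof.* The pair $(H^\star Z,N^\star)$ is feasible in (6), so Theorem 1 gives the lower bound. For any target in $\mathcal A(\mathcal C)$, with moments $(H,N)$,
$$\begin{aligned}\operatorname{avg}_q\|X_q-(F_q+G_qH^\star)Z\|^2&=v^\star+\operatorname{Tr}[\Gamma(N-N^\star)]-2\operatorname{Tr}[\Gamma(H-H^\star)H^{\star\top}]\\&\le v^\star.\end{aligned}$$
The inequality is the first-order optimality condition for (9). The triangle inequality for $\mathcal W_2$ and Minkowski's inequality over $\mathcal Q$ give the upper bound.

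Part 1 follows because (10) holds for any family of laws. Part 2 follows from $(a+b)^2\le2(a^2+b^2)$.

For part 3, let $\Pi$ be the orthogonal projection onto the vectors $a\in\mathbb R^n$ for which $a^\top Z$ is affine in $X^{s,\iota}$. The budgets (5) involve $H$ only through $H\Pi$, and $H\Pi H^\top\preceq HH^\top$. Hence $(H^\star\Pi,N^\star)$ also solves (9). Substituting $\Xi=H^\star\Pi Z$ in (3) gives an affine function of $X^{s,\iota}$ with $\mathsf d=0$. ∎

Part 2 applies in particular to constructive maps, which act separately on each node or district. It replaces robust training by fitting one fixed family of laws.

## 6. Linear Targets

We return to the Gaussian ambiguity set of Section 2.3, without enlarging it. Write $\mathcal E^{\mathrm{lin}}(T)$ for its worst-case error. This is the quantity bounded by the Gaussian certificate of Felekis et al. (2026).

### 6.1 The environment adversary

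Suppose that $U\sim\mathcal N(\mu,\Sigma)$ and that $U_{\mathcal K}$ is independent of the other noise, as in every Markovian source. In this subsection, take $Z=(1,\tilde Z)$ with $\tilde Z\sim\mathcal N(0,I_d)$ and $U=\mu+\Sigma^{1/2}\tilde Z$. Let $\mathcal H$ be the set of $|\mathcal K|\times(d+1)$ matrices $H$ with $\|H\|_F\le\varepsilon$ that vanish outside the columns of $1$ and $\tilde Z_{\mathcal K}$.

For fixed $\Delta W$, redefine $F_q,G_q$ by $S_OA_\iota'(U^\iota+R_\iota\Theta)=F_qZ+G_q\Theta_{\mathcal K}$. Define $c_q$ and $\Gamma$ from these matrices as before.

**Theorem 7 (Exact Gaussian certificate).** *For every compact $\mathcal A_W$ and every linear $T$,*
$$\mathcal E^{\mathrm{lin}}(T)=\max_{\Delta W\in\mathcal A_W}\ \max_{H\in\mathcal H}\Big\{\operatorname{avg}_q\big[s_q+\|F_q+G_qH\|_F^2-2c_q(H)\big]+\|\Gamma\|_2\big(\varepsilon^2-\|H\|_F^2\big)\Big\}.$$
*The inner objective is concave in $H$.*

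*Proof.* For $k\times k$ covariances, the squared distance $\mathcal W_2^2(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1))$ is the minimum of $\|B-\Sigma_0^{1/2}\|_F^2$ over $k\times k$ matrices with $BB^\top=\Sigma_1$ (Bhatia et al., 2019). Apply this to the block $\mathcal K$. It shows that the admissible noise laws are exactly those obtained from $\Theta_{\mathcal K}=HZ$ with $H\in\mathcal H$.

By the Gaussian formula for $\mathcal W_2$, the average inside the braces is the transport error of this target. Its quadratic part is $\operatorname{Tr}(H^\top\Gamma H)$, and each $c_q$ is convex. The full objective is therefore concave. It is at least the transport error on $\mathcal H$, with equality when $\|H\|_F=\varepsilon$.

It remains to find a maximiser on this sphere. Let $u$ be a unit top eigenvector of $\Gamma$. Along a line $H+r\,ue_1^\top$, only the mean changes. The nuclear norms are thus constant, and the coefficient of $r^2$ is $u^\top\Gamma u-\|\Gamma\|_2=0$. The objective is affine on this line, so any maximiser can be moved to the sphere without loss. ∎

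The last step adapts the eigenvalue shift used for trust-region problems (see Ho-Nguyen and Kılınç-Karzan, 2017). It works here because translations leave the nuclear-norm term unchanged.

### 6.2 The mechanism adversary

Theorem 7 leaves a search over $\Delta W$. In the earlier benchmarks, this search has at most two dimensions. In general it cannot be made efficient, even approximately.

**Theorem 8 (Inapproximability for linear targets).** *Fix $C\ge1$. For entrywise, row-wise or column-wise budgets, no polynomial-time algorithm always returns a number in $[\mathcal E^{\mathrm{lin}}(T),\,C\,\mathcal E^{\mathrm{lin}}(T)]$, unless $\mathrm P=\mathrm{NP}$. For Frobenius balls, no such algorithm exists under the Exponential Time Hypothesis. Both statements hold with $T=I$, $\varepsilon=0$, a Markovian source, and no shifted node an ancestor of another.*

The proof is in Appendix C. Requiring a linear target thus makes the sharp certificate intractable, while for the larger class $\mathcal A(\mathcal C)$ it is a semidefinite program.

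## 7. Conclusion

Under moment budgets, the worst-case error of causal transport is the value of a concave program. This extends the earlier certificates to nonlinear targets and arbitrary kernels, and removes their slack on the larger class. The same program determines the best transported laws. For the original linear class, the environment adversary can be solved exactly, while the mechanism adversary is hard to approximate.

**Limitations.** Equality in Theorem 1 concerns $\mathcal A(\mathcal C)$ and a linear source. It is approached by heavy-tailed targets, so knowledge of light tails could give a smaller bound. For empirical noise with several interventions, we prove only the upper bound for the joint error. Theorem 7 assumes that the shifted noise is independent of the rest. As in the earlier work, the source model is treated as known.

**Future work.** It would be useful to characterise the graphs for which the local problem remains convex, and to extend Theorem 5 to several interventions. Another question is whether exactness survives when the full observational law of the target is prescribed.

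## Appendix A. Proof of the exact certificate

We prove Theorem 1. For a feasible pair $(h,N)$, write
$$H=\mathbb EhZ^\top,\qquad\Lambda=N-\mathbb Ehh^\top,\qquad x_q=F_qZ+G_qh.$$
Since $\|x_q\|^2+\operatorname{Tr}(G_q\Lambda G_q^\top)=t_q(H,N)$, identity (1) shows that the objective in (6) is
$$\Psi(h,N)=\operatorname{avg}_q\{s_q+t_q(H,N)-2\operatorname{MC}(P_q,x_q)\}.\tag{11}$$

### A.1 Concavity and attainment

Any coupling of $P_q$ with $x_q$ extends, by the gluing lemma, to a coupling with $Z$. Hence $\operatorname{MC}(P_q,x_q)$ is the supremum of $\mathbb E\langle Y,x_q\rangle$ over couplings of $Y\sim P_q$ with $Z$. This set of couplings does not depend on $h$. The supremum is therefore convex and Lipschitz in $h\in L^2$, so $\Psi$ is concave and continuous.

For each $c\in\mathbb R^m$, the function $c^\top\Lambda c=c^\top Nc-\|c^\top h\|^2$ is concave and continuous. The feasible set is thus convex and closed. It is bounded because $\|h\|^2\le\operatorname{Tr}N$. It contains $(HZ,N)$ for every $(H,N)\in\mathcal C$. It is therefore nonempty and weakly compact, and the weakly upper semicontinuous function $\Psi$ attains its maximum.

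### A.2 The upper bound

Take a target in $\mathcal A(\mathcal C)$ with moments $(H,N)$, and put $h=\mathbb E[\Xi\mid Z]$. Then $\mathbb EhZ^\top=H$ and $\mathbb Ehh^\top\preceq N$, so $(h,N)$ is feasible.

Extend any coupling of $Y\sim P_q$ with $Z$ by making $Y$ conditionally independent of $\Xi$ given $Z$. Then $\mathbb E\langle Y,X_q\rangle=\mathbb E\langle Y,x_q\rangle$. Hence $\operatorname{MC}(P_q,X_q)\ge\operatorname{MC}(P_q,x_q)$. By (1) and (11), the transport error of the target is at most $\Psi(h,N)$.

### A.3 The lower bound

Fix a feasible pair $(h^0,N^0)$ and a point $(H^\circ,N^\circ)$ in the relative interior of $\mathcal C$. For $0<\lambda<1$, set
$$(h,N)=(1-\lambda)(h^0,N^0)+\lambda(H^\circ Z,N^\circ).$$
This pair is feasible, and $(H,N)$ lies in the relative interior of $\mathcal C$. The concavity noted in A.1 gives
$$\Lambda\succeq\lambda\Lambda^\circ,\qquad\Lambda^\circ:=N^\circ-H^\circ H^{\circ\top}.$$

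**The shift vector.** Let $\xi_0\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,I_m)$ be independent of each other and of $U$. For $r>0$, put
$$\beta=\exp(r\xi_0-r^2),\qquad\Xi=h+\beta\Lambda^{1/2}\xi.\tag{12}$$
Then $\beta>0$, $\mathbb E\beta^2=1$ and $\mathbb E\beta=e^{-r^2/2}$. The moments of $\Xi$ are exactly $(H,N)$. Define $X^\iota$ from $\Xi$ by (3).

**Realisation by one SCM.** Fix $j\in\mathcal K$ and two interventions $\iota,\iota'$ that leave $j$ free. We claim that, almost surely,
$$X^\iota_{\operatorname{PA}(j)}=X^{\iota'}_{\operatorname{PA}(j)}\quad\Longrightarrow\quad D_j^\iota=D_j^{\iota'}.\tag{13}$$
This is trivial if $|\mathcal I|=1$. It follows from coherence if the difference of the parent vectors has norm zero throughout $\mathcal C$. Otherwise, some coordinate of the difference is a form $a^\top Z+c^\top\Xi$ whose norm is not identically zero on $\mathcal C$. We show that this form is almost surely nonzero.

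- Suppose that $c^\top\Lambda^\circ c>0$. Then $c^\top\Lambda c>0$. Given $(Z,\beta)$, the form is a nondegenerate Gaussian, so it is almost surely nonzero.
- Suppose that $c^\top\Lambda^\circ c=0$. The function $(H',N')\mapsto c^\top(N'-H'H'^\top)c$ is concave and nonnegative on $\mathcal C$. It vanishes at a relative interior point, and hence everywhere on $\mathcal C$. Thus $c^\top\Xi=c^\top HZ$ almost surely, and the form is an affine function of $U$. Its squared norm is a nonnegative affine function on $\mathcal C$ that is not identically zero. It is therefore positive at the relative interior point $(H,N)$. By Assumption 1, the form is almost surely nonzero.

This proves (13). Now take $\zeta=(U,\Xi)$ and order $\mathcal I$. Define $g_j(x,\zeta)=D_j^\iota$ for the first $\iota$ that leaves $j$ free and satisfies $X^\iota_{\operatorname{PA}(j)}=x$. Set $g_j(x,\zeta)=0$ if there is no such $\iota$. This function is measurable.

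By (13), $g_j(X^\iota_{\operatorname{PA}(j)},\zeta)=D_j^\iota$ almost surely for every $\iota$ that leaves $j$ free. Hence $X^\iota$ solves the intervened structural equations, whose solution is unique by acyclicity. We have built a target in $\mathcal A(\mathcal C)$ with shift vector $\Xi$.

**The error of this target.** Write $X_q=x_q+V_q$, where $V_q=\beta G_q\Lambda^{1/2}\xi$, and put $\kappa_q=\|G_q\Lambda^{1/2}\|_F$. Then $\|V_q\|=\kappa_q$ and $\mathbb E|V_q|\le\kappa_qe^{-r^2/2}$. Any coupling of $Y\sim P_q$ with $X_q$ extends to $(Z,\beta,\xi)$. For every $R>0$, splitting on $\{|Y|\le R\}$ and applying Cauchy–Schwarz gives
$$\mathbb E\langle Y,X_q\rangle\le\operatorname{MC}(P_q,x_q)+R\kappa_qe^{-r^2/2}+\kappa_q\Big(\int_{|y|>R}|y|^2\,dP_q\Big)^{1/2}.$$
The right-hand side does not depend on the coupling. Letting $r\to\infty$ and then $R\to\infty$ gives
$$\limsup_{r\to\infty}\operatorname{MC}(P_q,X_q)\le\operatorname{MC}(P_q,x_q).$$
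Since $\|X_q\|^2=t_q(H,N)$ for every $r$, equations (1) and (11) give $\mathcal E(K)\ge\Psi(h,N)$. Letting $\lambda\to0$ yields $\mathcal E(K)\ge\Psi(h^0,N^0)$, and hence $\mathcal E(K)\ge\mathsf V(K)$.

Finally, for any $(H^0,N^0)\in\mathcal C$ we may start from $h^0=H^0Z$. The realised moments then converge to $(H^0,N^0)$ as $\lambda\to0$. This proves density. ∎

## Appendix B. Proofs of the semidefinite and local forms

**Proof of Theorem 2.** In the Gaussian case, $Z=(1,\tilde Z)$ with $\tilde Z$ standard normal. For any $|O|\times(n-1)$ matrix $\Omega$ with $\|\Omega\|_2\le1$, and an independent standard normal $\xi$, the vector
$$Y=m_q+\Sigma_q^{1/2}\big(\Omega\tilde Z+(I-\Omega\Omega^\top)^{1/2}\xi\big)$$
has law $P_q$. For any feasible $h$,
$$\mathbb E\langle Y,x_q\rangle=\langle m_q,a_q(H)\rangle+\langle\Omega,\Sigma_q^{1/2}B_q(H)\rangle.\tag{14}$$
Maximising over $\Omega$ gives $\operatorname{MC}(P_q,x_q)\ge c_q(H)$.

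Conversely, let $h=HZ$. Any $Y\sim P_q$ can be written as $m_q+\Sigma_q^{1/2}\xi'$ with $\xi'$ standard normal, on an extended probability space. Then (14) holds with the contraction $\Omega=\mathbb E\xi'\tilde Z^\top$, so $\operatorname{MC}(P_q,x_q)=c_q(H)$. Since $(HZ,N)$ is feasible for every $(H,N)\in\mathcal C$, formula (7) follows from (11).

In the finite case, put $h_a=h(z_a)$. By linear programming duality, $\operatorname{MC}(P_q,x_q)$ is the minimum of $\sum_ap_a\phi_{qa}+\sum_bw_{qb}\psi_{qb}$ under the stated constraints. It enters (11) with a negative sign, so this minimum joins the outer maximum.

The constraint $N\succeq\sum_ap_ah_ah_a^\top$ is a linear matrix inequality by a Schur complement. Also,
$$2\|M\|_*=\min\Big\{\operatorname{Tr}L_1+\operatorname{Tr}L_2:\begin{pmatrix}L_1&M\\M^\top&L_2\end{pmatrix}\succeq0\Big\}.$$
Both programs are therefore semidefinite and of polynomial size. ∎

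**Proof of Theorem 5.** We drop the superscript $\iota$ and write $\omega=(U_{\mathcal K},\zeta_0)$. By (3), $X_{\operatorname{PA}(j)}-X^s_{\operatorname{PA}(j)}$ is linear in $\Theta$ and in the $D_i$ for shifted ancestors $i$ of $j$.

In a local target, each $D_j$ is a function of $(\omega,X^s_{\operatorname{PA}(j)})$. Indeed, by induction and nestedness, this vector determines $D_i$ for each shifted ancestor $i$. It therefore determines $X_{\operatorname{PA}(j)}$, and hence $D_j$. Integrating out $\zeta_0$ shows that $h=\mathbb E[\Xi\mid Z]$ satisfies both restrictions. Appendix A.2 gives the upper bound.

Conversely, let $(h,N)$ be feasible and satisfy the restrictions. Apply (12) directly to this pair, with $\zeta_0=(\beta,\xi)$. Then $\Theta$ is a function of $\omega$, and $D_j$ is a function of $(\omega,X^s_{\operatorname{PA}(j)})$.

We show by induction that $D_j$ is also a function of $(\omega,X_{\operatorname{PA}(j)})$. By nestedness and the induction hypothesis, this vector determines $D_i$ for each shifted ancestor $i$. It therefore determines $X^s_{\operatorname{PA}(j)}$, and hence $D_j$. This defines a local target with shift vector $\Xi$. The error estimate in Appendix A.3 gives the lower bound.

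In the Gaussian case, each coordinate of $h$ depends on $\tilde Z$ only through its projection onto a fixed subspace. The complementary projection is centred and independent of that coordinate. So the corresponding row of $H$, apart from its first entry, lies in the subspace. Conversely, these linear conditions ensure that $HZ$ satisfies the restrictions. The proof of Theorem 2 now applies unchanged. ∎

## Appendix C. Proof of inapproximability

We prove Theorem 8. Write $\|M\|_{p\to4}=\max_{\|z\|_p\le1}\|Mz\|_4$, with the usual $\ell_p$ norms of vectors. We use two published results.

- Approximating $\|M\|_{\infty\to4}$ within any constant factor is NP-hard (Bhaskara and Vijayaraghavan, 2011).
- Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates $\|M\|_{2\to4}$ within a constant factor (Barak et al., 2012, Theorem 2.5).

Given a rational $L\times k$ matrix $M$, put $\sigma=1+\sum_{l,i}|M_{li}|$. Let $X_0,\xi_1,\dots,\xi_L$ be independent standard normals. Consider the SCM
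$$C_i=X_0,\qquad X_i=(1+z_i)C_i,\qquad Y_l=\sum_{i=1}^kM_{li}(X_i-C_i)+\sigma\xi_l,$$
for $i\in[k]$ and $l\in[L]$. The source has $z=0$, and the shifted nodes are $X_1,\dots,X_k$. Each row and each column contains at most one perturbed coefficient. Unit entrywise, row-wise or column-wise budgets therefore all give $\|z\|_\infty\le1$. The unit Frobenius ball gives $\|z\|_2\le1$.

Add an isolated node. Let the $l$-th query pair set that node to $l$ and read $Y_l$. With $T=I$, its Wasserstein error is
$$\sqrt{\sigma^2+(Mz)_l^2}-\sigma=\frac{(Mz)_l^2}{\sqrt{\sigma^2+(Mz)_l^2}+\sigma}.$$
Since $|(Mz)_l|\le\sigma$, the denominator lies in $[2\sigma,3\sigma]$. Squaring, averaging and maximising gives
$$\frac{\|M\|_{p\to4}^4}{9L\sigma^2}\ \le\ \mathcal E^{\mathrm{lin}}(I)\ \le\ \frac{\|M\|_{p\to4}^4}{4L\sigma^2},$$
with $p=2$ for the Frobenius ball and $p=\infty$ otherwise. A $C$-approximation to $\mathcal E^{\mathrm{lin}}(I)$ would therefore approximate $\|M\|_{p\to4}$ within the constant factor $(9C/4)^{1/4}$. ∎
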